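\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}_E}
\newcommand{\surf}{\mathsf{surf}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Does small surface area force low dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A function on $\R^n$ is a \emph{linear $k$-junta} if it is determined by $k$ linear forms. De, Mossel and Neeman showed that such functions are testable once their Gaussian surface area is bounded. We ask whether a bound on the surface area already forces a function to have low-dimensional structure.

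We show that it does, up to a sharp threshold of $\sqrt2$ times the surface area of a halfspace of the same measure. A set which is $\delta$ below the threshold is correlated with a linear $\mathsf{poly}(1/\delta)$-junta, while the high-dimensional ball sits at the threshold and is correlated with none. Below the threshold, we determine the exact trade-off between surface area and the uncertainty left after $k$ linear measurements, up to an error which is polynomially small in $k$ and independent of $n$. The measurements can be taken along the random gradients used by the linear junta tester.
\end{abstract}

\section{Introduction}

The study of juntas, i.e., Boolean functions which depend on few coordinates, has an algorithmic side and a structural side. Fischer et al.~\cite{FKRSS} showed that juntas can be tested with a number of queries independent of the dimension. Friedgut~\cite{Fri} showed that every subset of the cube with a small boundary is close to a junta.

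De, Mossel and Neeman~\cite{DMN19} carried the algorithmic side over to Gaussian space. They call $f:\R^n\to\{0,1\}$ a \emph{linear $k$-junta} if $f(x)$ depends only on the projection of $x$ to some $k$-dimensional subspace. Their tester makes $\mathsf{poly}(k,s,1/\epsilon)$ queries, where $s$ bounds the Gaussian surface area $\surf(f)$. In that work, $k$ and $s$ are unrelated parameters. The structural side suggests a link between them.

\begin{question}\label{q1}
If $f$ has small surface area, must it be correlated with a linear $k$-junta, for some $k$ independent of $n$?
\end{question}

The answer depends on what ``small'' means. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, let $I=\phi\circ\Phi^{-1}$, and let $\mu=\E f$. The least possible surface area is $I(\mu)$. It is attained by halfspaces, and near-minimizers are close to halfspaces~\cite{MN15,Eld,BBJ}. On the other hand, as $n\to\infty$, the centered ball of measure $\mu$ has surface area tending to $\sqrt2\,I(\mu)$, and it becomes independent of any fixed number of linear forms (cf.~\cite{MN18}). Thus the literal analogue of Friedgut's theorem is false, and we are led to a finer question.

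\begin{question}
At what surface area does low-dimensional structure stop being forced? Below that point, how well can $f$ be predicted from a few directions, and how many directions are needed?
\end{question}

Our first result says that the ball marks the threshold. Below, $C,c>0$ denote absolute constants.

\begin{theorem*}
Let $f:\R^n\to\{0,1\}$ have mean $\mu$, and suppose that $\surf(f)\le\sqrt2\,I(\mu)-\delta$ with $\delta>0$. Then there is a $\{0,1\}$-valued linear $k$-junta whose covariance with $f$ is at least $\delta^2/8$, where $k\le(C/\delta)^C$.
\end{theorem*}

\subsubsection*{The trade-off below the threshold}

For a subspace $E$, let $\A f$ be the conditional expectation of $f$ given the projection of its input to $E$. Define
\[
R_k(f)=\inf_{\dim E\le k}\E\,I(\A f).
\]
Since $I$ is concave and vanishes at $0$ and $1$, this quantity behaves like a conditional entropy. It is $0$ for a linear $k$-junta, and it is near its maximum $I(\mu)$ when no $k$ linear measurements say much about $f$. Our main result strengthens the Gaussian isoperimetric inequality by exactly this term.

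\begin{theorem*}
For every $f:\R^n\to\{0,1\}$ with mean $\mu$ and every $k\ge1$,
\[
\surf(f)\ \ge\ \sqrt{I(\mu)^2+R_k(f)^2}\;-\;Ck^{-c}.
\]
Conversely, for all $\mu\in(0,1)$ and $b\in(0,1]$ there are functions $f_n$ with $\E f_n\to\mu$, with $R_k(f_n)\to bI(\mu)$ for every fixed $k\ge1$, and with $\surf(f_n)\to\sqrt{1+b^2}\,I(\mu)$.
\end{theorem*}

The extremal sets are round cones, which interpolate between the halfspace and the ball. In terms of the usual distance, the theorem implies that a balanced function of surface area $s$ is within
\begin{equation}\label{eq:dist}
\tfrac12\sqrt{2\pi s^2-1}+Ck^{-c}
\end{equation}
of a linear $k$-junta. The first term is $0$ at the halfspace and reaches the trivial value $1/2$ precisely at the ball. We do not claim that (\ref{eq:dist}) is tight in between. The exact worst-case distance as $k\to\infty$ is given by a variational problem, which we identify in Section~\ref{sec:tight}, though without a polynomial rate.

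\subsubsection*{Finding the directions}

The directions can be found by sampling. Let $P_t$ be the Ornstein--Uhlenbeck operator. The tester of~\cite{DMN19} is built on the gradients $\nabla P_tf(y_i)$ at random points $y_i$, and these also serve our purpose.

\begin{theorem*}
Let $t=k^{-1/5}$ and let $E$ be the span of $\nabla P_tf(y_1),\dots,\nabla P_tf(y_k)$, where the $y_i$ are independent standard Gaussians. With probability at least $1-k^{-1/5}$, the inequality of the previous theorem holds with $\E\,I(\A f)$ in place of $R_k(f)$.
\end{theorem*}

When $f$ has no influential direction, we may take $E=\{0\}$. This shows that balls are asymptotically optimal, at every measure, among highly symmetric sets such as those invariant under signed permutations of the coordinates.

\begin{theorem*}
If $f:\R^n\to\{0,1\}$ has mean $\mu$ and is invariant under a group of orthogonal maps acting irreducibly on $\R^n$, then $\surf(f)\ge\sqrt2\,I(\mu)-Cn^{-c}$.
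\end{theorem*}

A polynomial error term is unavoidable here (Remark~\ref{rem:ball}). We have not tried to optimize $c$, and the value given by the proof is very small.

\subsection{Related Work}

\paragraph{Testing and learning.}
Gaussian surface area was introduced as a complexity measure in learning by Klivans, O'Donnell and Servedio~\cite{KOS}. Linear juntas are tested in~\cite{DMN19} and tolerantly tested in~\cite{DMN21}. The latter paper shows that \emph{if} $f$ is correlated with a smooth linear junta, then the span of sampled gradients captures this correlation. We give a condition under which the correlation must exist.

\paragraph{Robust isoperimetry.}
Mossel and Neeman~\cite{MN15}, Eldan~\cite{Eld}, and Barchiesi, Brancolini and Julin~\cite{BBJ} proved dimension-free stability for the Gaussian isoperimetric inequality. The last of these bounds the distance to a halfspace by $C(\mu)\sqrt{\surf(f)-I(\mu)}$. This answers Question~\ref{q1} for small deficits, but does not locate the threshold. The ball was used in~\cite{MN18} to show that a noise stable set need not be correlated with any halfspace.

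\paragraph{Regularity for Gaussian polynomials.}
De and Servedio~\cite{DS} decompose Gaussian polynomials into nearly independent, nearly Gaussian pieces. Herry, Malicet and Poly~\cite{HMP} prove a limiting version, and such decompositions are applied to noise stability in~\cite{DMN17} and by Jones~\cite{Jon}. A piece of degree $d$ responds to noise $d$ times as fast as a linear form. We owe our intuition for the constant $\sqrt2$ to this picture, and we expect that qualitative forms of our results could be derived from it. However, it would have to be applied at degree $\mathsf{poly}(1/\delta)$, and the number of pieces in~\cite{DS} grows extremely fast with the degree. Our proof only decomposes quadratics.

\paragraph{Symmetry and weak limits.}
The theorem on irreducible symmetry is in the spirit of the Kahn--Kalai--Linial bound for transitive functions~\cite{KKL}. Balls also appear in the isoperimetric and noise stability problems for sets with $A=-A$~\cite{Bar,Hei}. That hypothesis behaves differently: a symmetric slab of measure $\mu\to1$ has surface area only $(1+o(1))I(\mu)$. Finally, Goldman and Novaga~\cite{GN} showed that the relaxation of surface area under weak limits in Wiener space is $\E\sqrt{I(g)^2+|\nabla g|^2}$. Section~\ref{sec:tight} shows that $I(g)^2$ acquires a factor of $2$ when the subspace is adapted to the function.

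\subsection{Techniques}

We work with the functionals
\[
B_\alpha(g)=\E\sqrt{I(g)^2+\alpha|\nabla g|^2}.
\]
By Bobkov's inequality, averaging $g$ over a Gaussian variable whose gradient has squared length $d$ does not increase $B_{1/d}$. Suppose that $E$ contains all the influential directions of $f$. Then the variables which remain should have degree at least $2$, and averaging them out should not increase $B_{1/2}$. The difficulty is to prove a statement of this kind with polynomial error.

We first remove the variables of degree exactly $2$. Only polynomially many quadratic forms are influential, and we resample their values by an explicit change of variables. The variables which survive behave as though they had degree at least $3$, so there is now room between $\alpha=1/2$ and $\alpha=1/3$. We spend part of it on smoothing the function for a \emph{constant} time.

We then average over $E^\perp$ by the semigroup method of Bakry and Ledoux~\cite{BL}, keeping the Hessian remainder as in Carlen and Kerce~\cite{CK}. This reduces the problem to a Poincar\'e inequality with spectral gap $3/2$ for the gradient field. Without a weight, the gap would be nearly $2$, because this field has almost no Hermite mass in degrees $0$ and $1$. But the inequality carries a weight which varies by a factor of $\mathsf{poly}(1/\epsilon)$. Our main observation is that the weighted diffusion can be compared with the Ornstein--Uhlenbeck process at a cost of $\mathsf{poly}(1/\epsilon)$, \emph{however long the two are run}. Running them for time $C\log(1/\epsilon)$ recovers the spectral gap. The comparison combines an energy estimate in the style of Davies~\cite{Dav} with the time-varying exponent of Gross~\cite{Gro}.

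\section{Preliminaries}

Expectations on $\R^n$ are with respect to the standard Gaussian density $\gamma_n$. We write $|\cdot|$ for the Euclidean (Hilbert--Schmidt) norm of a vector, matrix or tensor, $\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. The projections to $E$ and $E^\perp$ are $\Pi$ and $\Pi^\perp$, and an \emph{$E$-junta} is a function of $\Pi x$. The semigroup $P_tg(x)=\E_Z\,g(e^{-t}x+\sqrt{1-e^{-2t}}Z)$ has generator $L=\Delta-\ip{x}{\nabla}$. It commutes with $\A$ and satisfies $\nabla P_t=e^{-t}P_t\nabla$. We write $\E_t$ for expectation over a pair $(x,y)$ of standard Gaussian vectors with correlation $e^{-t}$.

\begin{definition}
For $f:\R^n\to\{0,1\}$, the surface area $\surf(f)$ is the infimum of $\liminf_j\E|\nabla g_j|$ over sequences of Lipschitz functions $g_j:\R^n\to[0,1]$ converging to $f$ in $L^1$.
\end{definition}

The functions $(1-\mathrm{dist}(x,\{f=1\})/\delta)_+$ show that this is at most the Minkowski content used in~\cite{DMN19}. Hence our lower bounds also hold for that definition. The two agree for balls and cones.

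We will use $II''=-1$, along with
\begin{equation}\label{eq:I}
|I(a)-I(b)|\le I(|a-b|)\le\sqrt{|a-b|},\qquad \min(a,1-a)\le\sqrt{\pi/2}\;I(a).
\end{equation}

\subsection{Derivatives of smoothed functions}

For a smooth vector-valued $U$, and for a smooth vector field $V$ on $\R^n$, Hermite expansion gives
\begin{align}
\E_t\ip{U(x)}{U(y)}&=\sum_{j\ge0}\frac{e^{-jt}}{j!}\,|\E\nabla^jU|^2,\label{eq:hermite}\\
\E\big(\ip{V(x)}{x}-\operatorname{div}V(x)\big)^2&\le\E|V|^2+\E|\nabla V|^2.\label{eq:div}
\end{align}

\begin{fact}\label{fact:smooth}
Let $g:\R^n\to[0,1]$ with $0<\E g<1$. Let $t>0$, $\sigma=(e^{2t}-1)^{-1/2}$ and $h=\Phi^{-1}(P_tg)$. Then, pointwise,
\[
|\nabla^jP_tg|\le\sqrt{j!}\,\sigma^j,\qquad|\nabla h|\le\sigma,\qquad|\nabla^2h|\le C\sigma^2(1+|h|).
\]
\end{fact}

\begin{proof}
The quantity $|\nabla^jP_tg(x)|/(\sqrt{j!}\sigma^j)$ is the $L^2$ norm of the degree-$j$ part of $Z\mapsto g(e^{-t}x+\sqrt{1-e^{-2t}}Z)$. This gives the first bound. The second is due to Bakry and Ledoux~\cite{BL}. For the third, let $a=\Phi(-|h|)$. By the level-$2$ inequality~\cite[Chapter 9]{OD}, applied to $g$ or $1-g$, the degree-$2$ part has norm at most $Ca\log(1/a)\le C'\phi(h)(1+|h|)$. Now use $\nabla^2P_tg=\phi(h)(\nabla^2h-h\nabla h\otimes\nabla h)$.
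\end{proof}

\subsection{Inequalities of Bobkov type}

\begin{lemma}[\cite{Bob,BL}]\label{lem:BL}
Let $g:\R^n\to[0,1]$ be locally Lipschitz. Then $I(\E g)\le B_1(g)$. Moreover, $B_\alpha(P_tg)\le B_\beta(g)$ whenever $\alpha,t\ge0$ and $1-\beta=e^{-2t}(1-\alpha)$.
\end{lemma}

For $f:\R^n\to\{0,1\}$ and $t>0$, we have
\begin{equation}\label{eq:start}
\sqrt2\,B_{1/2}(P_tf)\le(1+t)\,\surf(f),\qquad\E|P_tf-f|\le2\sqrt t\,\surf(f).
\end{equation}
The first inequality follows by applying Lemma~\ref{lem:BL} to Lipschitz approximations of $f$. The second is due to Ledoux~\cite{Led}.

\section{From surface area to linear juntas}\label{sec:main}

The inequalities in the introduction all follow from one theorem, which is the subject of this section.

\begin{definition}
Let $0<\theta\le1$. A subspace $E$ is \emph{$\theta$-dominant} for $f$ if $\E\ip{\nabla P_\theta f}{u}^2\le\theta$ for every unit vector $u\in E^\perp$.
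\end{definition}

\begin{theorem}\label{thm:main}
If $f:\R^n\to\{0,1\}$ has mean $\mu$ and $E$ is $\theta$-dominant for $f$, then
\[
\surf(f)\ge\sqrt{I(\mu)^2+\big(\E\,I(\A f)\big)^2}-C\theta^c.
\]
\end{theorem}

The proof has three ingredients. To state them, we need a notion which rules out influential quadratics as well as influential directions.

\begin{definition}
A smooth $g:\R^n\to[0,1]$ is \emph{$\tau$-regular outside $E$} if
\[
\E\ip{\nabla g(x)}{u}^2\le\tau|u|^2\quad\text{and}\quad\E\ip{\nabla g(x)}{Mx}^2\le\tau|M|^2
\]
for all $u\in E^\perp$ and all $n\times n$ matrices $M$ with $\Pi M=0$.
\end{definition}

\begin{lemma}\label{lem:quad}
Let $\eta,\tau\in(0,1/2]$ and $\theta\le(\eta\tau)^C$. If $E$ is $\theta$-dominant for $f$, then there is a smooth $g:\R^n\to[0,1]$ which is $2\tau$-regular outside $E$ and satisfies
\[
B_{1/2}(g)\le B_{1/2}(P_{2\eta}f)+\tau,\qquad\E|\A g-\A P_{2\eta}f|\le\tau.
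\]
\end{lemma}

For $\alpha\in[2/5,1/2)$, define $t_\alpha>0$ by $e^{2t_\alpha}=2(1-\alpha)$. By Lemma~\ref{lem:BL}, $B_\alpha(P_{t_\alpha}g)\le B_{1/2}(g)$.

\begin{lemma}\label{lem:avg}
Let $\alpha\in[2/5,1/2)$ and $\epsilon\in(0,1/2]$. If $g$ is $\epsilon^{C(\alpha)}$-regular outside $E$, then
\[
B_\alpha(P_{t_\alpha}\A g)\le B_\alpha(P_{t_\alpha}g)+\epsilon.
\]
\end{lemma}

The third ingredient shows that smoothing for the constant time $t_\alpha$ costs nothing.

\begin{lemma}\label{lem:undo}
For $\alpha\in[2/5,1/2)$ and $g:\R^n\to[0,1]$, we have $2B_\alpha(P_{t_\alpha}g)^2\ge I(\E g)^2+(\E\,I(g))^2$.
\end{lemma}

\begin{proof}
Assume that $0<\E g<1$. Put $I_0=I(\E g)$ and $y(t)=\E\,I(P_tg)$, so that $y'=\E[|\nabla P_tg|^2/I(P_tg)]$. By Cauchy--Schwarz and Bobkov's inequality,
\[
y(y+y')\ge B_1(P_tg)^2\ge I_0^2.
\]
It follows that $I_0^2-y(t)^2\le e^{-2t}(I_0^2-y(0)^2)$. Minkowski's inequality now gives
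\[
B_\alpha(P_tg)^2\ge\alpha B_1(P_tg)^2+(1-\alpha)y(t)^2\ge I_0^2-(1-\alpha)e^{-2t}\big(I_0^2-y(0)^2\big).
\]
Set $t=t_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s=\surf(f)$, $\alpha\in[2/5,1/2)$ and $\epsilon\in(0,1/2]$. Apply Lemma~\ref{lem:quad} with $\eta=\epsilon^2$ and $2\tau=\epsilon^{C(\alpha)}$, and put $\bar g=\A g$. This is allowed if $\theta\le\epsilon^{C'(\alpha)}$. By (\ref{eq:start}) and Lemma~\ref{lem:avg},
\begin{equation}\label{eq:combined}
\E|\bar g-\A f|\le3(1+s)\epsilon,\qquad\sqrt2\,B_\alpha(P_{t_\alpha}\bar g)\le s+3(1+s)\epsilon.
\end{equation}
Now fix $\alpha=2/5$ and $\epsilon=\theta^{1/C'(\alpha)}$. We may assume that $\epsilon\le1/2$ and $s\le1$, since otherwise the theorem is trivial. Lemma~\ref{lem:undo} gives
\[
\sqrt{I(\E\bar g)^2+(\E\,I(\bar g))^2}\le s+6\epsilon.
\]
By (\ref{eq:I}), replacing $\bar g$ with $\A f$ changes the left side by $O(\sqrt\epsilon)$.
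\end{proof}

We prove Lemmas~\ref{lem:quad} and~\ref{lem:avg} in the next two sections. First we derive the statements in the introduction, apart from the extremal examples, which are in Section~\ref{sec:tight}. Let $\Sigma=\E[\nabla P_\theta f\otimes\nabla P_\theta f]$, and note that $|\nabla P_\theta f|^2\le1/\theta$.

\paragraph{The trade-off.}
The eigenvectors of $\Sigma$ with eigenvalue above $\theta$ span a $\theta$-dominant subspace of dimension at most $\theta^{-2}$. Take $\theta=k^{-1/2}$. The distance from $f$ to the nearest $E$-junta is $\E\min(\A f,1-\A f)$, so (\ref{eq:dist}) follows from (\ref{eq:I}), after adjusting $c$.

\paragraph{The threshold.}
Choose $\theta$ with $C\theta^c=\delta/2$, and take $E$ as above. If $\surf(f)\le\sqrt2I(\mu)-\delta$, then $\E\,I(\A f)\le I(\mu)-\delta/2$. By (\ref{eq:I}), $\E|\A f-\mu|\ge\delta^2/4$. The indicator of $\{\A f>\mu\}$ has covariance $\frac12\E|\A f-\mu|$ with $f$.

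\paragraph{Sampled gradients.}
Let $\theta=k^{-1/5}$ and let $\widehat\Sigma$ be the empirical version of $\Sigma$ from $k$ samples. Then $\E|\widehat\Sigma-\Sigma|^2\le\theta^{-2}/k=\theta^3$, so $|\widehat\Sigma-\Sigma|\le\theta$ with probability at least $1-\theta$. Since $\widehat\Sigma$ vanishes on the orthogonal complement of the sampled gradients, their span is then $\theta$-dominant.

\paragraph{Irreducible symmetry.}
The eigenspaces of $\Sigma$ are invariant under the group, so $\Sigma$ is a scalar matrix. Its trace is at most $1/\theta$, and hence $E=\{0\}$ is $\theta$-dominant for $\theta=n^{-1/2}$.

\section{Removing the influential quadratics}

This section proves Lemma~\ref{lem:quad}. Put $f_1=P_{2\eta}f$. By Fact~\ref{fact:smooth}, $|\nabla f_1|$ and $|\nabla^2f_1|$ are at most $1/\eta$. Since $\theta\le\eta$ and $\E|\nabla P_\eta\psi|^2\le\E\psi^2/\eta$, dominance gives
\begin{equation}\label{eq:inf}
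\E\ip{\nabla f_1}{u}^2\le\theta|u|^2,\qquad\E|(\nabla^2f_1)u|^2\le(\theta/\eta)|u|^2\qquad(u\in E^\perp).
\end{equation}

We use the following convention to keep track of errors. Let $\Lambda=1/(\eta\tau)$. A number or a random vector is \emph{tame} if, for each $p<\infty$, its $L^p$ norm is at most $\Lambda^{C_p}$. It is \emph{negligible} if its $L^p$ norm is at most $\Lambda^{C_p}\theta^{c_p}$. The positive constants $C_p,c_p$ depend only on $p$. We write $X\approx Y$ if $X-Y$ is negligible. Negligibility is preserved by tame factors and by sums of $\Lambda^{O(1)}$ terms. By Cauchy--Schwarz, a tame $X$ is negligible as soon as $\E\min(|X|,1)$ is. It suffices to prove the lemma with negligible errors, and then to choose the exponent $C$ large.

For a fixed matrix $M$ and $x\sim\gamma_n$, both $Mx$ and $x^TMx-\tr M$ have $L^p$ norm at most $C_p|M|$. In particular, if $|M|$ is tame and $\|M'\|_{\op}$ is negligible, then
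\begin{equation}\label{eq:HW}
MM'x\approx0,\qquad x^TMM'x\approx\tr(MM').
\end{equation}

\subsection{The construction}

Let $\mathcal H$ be the space of symmetric matrices $H$ with $\Pi H\Pi=0$. The quadratic form $H\mapsto\E\ip{\nabla^2f_1}{H}^2$ on $\mathcal H$ has trace at most $\eta^{-2}$. Let $H_1,\dots,H_d$ be its eigenvectors with eigenvalues $\lambda_j\ge\tau$, normalized so that $2\tr(H_iH_j)=\delta_{ij}$. Then $d\le\Lambda^2$.

For a unit vector $u\in E^\perp$, the eigenvector equation gives $\lambda_jH_ju=\E[\ip{\nabla^2f_1}{H_j}(\nabla^2f_1)u]$. By (\ref{eq:inf}) and Cauchy--Schwarz, $|H_ju|\le\sqrt{\Lambda\theta}$. Since $H_j=H_j\Pi^\perp+\Pi^\perp H_j\Pi$, the norm $\|H_j\|_{\op}$ is negligible. Define
\[
A_j=\Pi^\perp H_j\Pi^\perp+2\,\Pi^\perp H_j\Pi,\qquad q_j(x)=x^TH_jx-\tr H_j.
\]
The symmetric part of $A_j$ is $H_j$. Also, $\Pi A_j=0$, $|A_j|\le2$, and $\|A_j\|_{\op}$ is negligible.

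Let $x\sim\gamma_n$ and $w\sim\gamma_d$ be independent, and set
\[
a=w-q(x),\qquad A=\sum_ja_jA_j,\qquad y=x+Ax,\qquad F(x,w)=f_1(y),\qquad g(x)=\E_wF(x,w).
\]
The vector $a$ is tame, and $\Pi y=\Pi x$. The effect of passing from $x$ to $y$ is to replace $q(x)$, approximately, by the fresh value $w$.

\begin{claim}\label{clm:tv}
The total variation distance between the law of $y$ and $\gamma_n$ is negligible.
\end{claim}

\begin{proof}
The event $\|A\|_{\op}>1/2$ depends only on $a$ and has negligible probability. Outside it, $(a,y)$ has density
\[
p=\gamma_n(x)\,\gamma_d(q(x)+a)/\det(\mathrm{Id}+A).
\]
We compare this with the probability density $p'=\gamma_n(y)\gamma_d(q(y)-a)$, whose $y$-marginal is $\gamma_n$. Expanding in the $a_j$ and using (\ref{eq:HW}),
\begin{align*}
q_j(y)&\approx q_j(x)+2\tr(H_jA)+\tr(A^TH_jA)\approx q_j(x)+a_j,\\
\tfrac12(|y|^2-|x|^2)&\approx\ip{a}{q(x)}+\tr A+\tfrac12\tr(A^TA).
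\end{align*}
When $\|A\|_{\op}\le1/2$, we also have $|\log\det(\mathrm{Id}+A)-\tr A+\frac12\tr A^2|\le\|A\|_{\op}|A|^2$. Finally, $\tr(A^TA)+\tr A^2=2|\sum_ja_jH_j|^2=|a|^2$. Outside the exceptional event, therefore,
\[
\log(p/p')\approx\ip{a}{q(x)}+\tfrac12|a|^2+\tfrac12|q(x)|^2-\tfrac12|q(x)+a|^2=0.
\]
The claim follows from $(1-p'/p)_+\le|\log(p/p')|$.
\end{proof}

Write $G=\nabla f_1(y)$.

\begin{claim}\label{clm:hess}
If $M$ is a fixed matrix with $|M|\le2$ and $\|\Pi M\|_{\op}$ negligible, then $\ip{G}{Mx}\approx\ip{\nabla^2f_1(y)}{M}$.
\end{claim}

\begin{proof}
Let $D(z)=\ip{\nabla f_1(z)}{Mz}-\ip{\nabla^2f_1(z)}{M}$. For $z\sim\gamma_n$, (\ref{eq:div}) gives
\[
\E D(z)^2\le\E|M^T\nabla f_1|^2+\E|M^T\nabla^2f_1|^2.
\]
This is negligible: use the operator norm bound for $\Pi M$, and apply (\ref{eq:inf}) to each column of $\Pi^\perp M$. By (\ref{eq:HW}), $My\approx Mx$. Hence $D(y)$ is tame, and it is negligible by Claim~\ref{clm:tv}.
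\end{proof}

\subsection{Proof of Lemma~\ref{lem:quad}}

Let $e_j=\sqrt2H_jx$. By (\ref{eq:HW}), $\ip{e_i}{e_j}\approx\delta_{ij}$. Applying Claim~\ref{clm:hess} to $A_j$ and to $H_j$, which have the same symmetric part, gives $\ip{G}{A_jx}\approx\ip{G}{e_j}/\sqrt2$. Consequently,
\begin{equation}\label{eq:gradF}
\begin{aligned}
\partial_{w_j}F&=\ip{G}{A_jx}\approx\ip{G}{e_j}/\sqrt2,\\
\nabla_xF&=G+A^TG-2\sum_j\ip{G}{A_jx}H_jx\approx G-\sum_j\ip{G}{e_j}e_j.
\end{aligned}
\end{equation}
Thus $|\nabla_wF|^2+\frac12|\nabla_xF|^2\approx\frac12|G|^2$. We apply Bobkov's inequality in $w$, then Minkowski's inequality, and then Claim~\ref{clm:tv}:
\[
B_{1/2}(g)\le\E\sqrt{I(F)^2+|\nabla_wF|^2+\tfrac12|\nabla_xF|^2}\approx\E\sqrt{I(f_1(y))^2+\tfrac12|\nabla f_1(y)|^2}\approx B_{1/2}(f_1).
\]

Next, let $\psi$ be an $E$-junta with $|\psi|\le1$. Since $\Pi y=\Pi x$, we have $\E[g\psi]=\E[f_1(y)\psi(y)]\approx\E[f_1\psi]$. So $\E|\A g-\A f_1|$ is negligible.

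It remains to check regularity. By Jensen's inequality, we may work with $\nabla_xF$ instead of $\nabla g$. For a unit vector $u\in E^\perp$, each $\ip{e_j}{u}$ is negligible. So is $\ip{G}{u}$, by (\ref{eq:inf}) and Claim~\ref{clm:tv}. Hence $\ip{\nabla_xF}{u}\approx0$.

Now let $\Pi M=0$ and $|M|=1$. Let $\widetilde M=M-2\sum_j\ip{H_j}{M}H_j$ be the component of $M$ orthogonal to the $H_j$. By (\ref{eq:HW}), $\ip{e_j}{Mx}\approx\sqrt2\ip{H_j}{M}$. So (\ref{eq:gradF}) and Claim~\ref{clm:hess} give
\[
\ip{\nabla_xF}{Mx}\approx\ip{G}{\widetilde Mx}\approx\ip{\nabla^2f_1(y)}{\widetilde M}.
\]
The symmetric part of $\widetilde M$ lies in $\mathcal H$, has norm at most $1$, and is orthogonal to every $H_j$. By the choice of the $H_j$ and Claim~\ref{clm:tv}, the right side has second moment at most $\tau$ plus a negligible term. \qed

\section{Averaging over the remaining directions}

This section proves Lemma~\ref{lem:avg}. We begin with the Poincar\'e inequality on which it rests.

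\begin{definition}
A vector- or matrix-valued function $U$ is \emph{$\tau$-spread} if $\E\ip{U}{e}^2\le\tau$ for every fixed $e$ with $|e|=1$.
\end{definition}

\subsection{A weighted Poincar\'e inequality for spread fields}

Fix $r,\kappa\in(0,1)$. In this subsection, constants may depend on $r$ and $\kappa$. Let $m\ge1$, and let $\omega=e^{-\Theta}$, where $\Theta$ is Lipschitz with $0\le\Theta\le m$ and $|\nabla\Theta|^2\le m$. Let $\xi$ be a measurable vector field with $|\xi|^2\le1-\kappa$. Define
\[
\Gamma(\psi)=|\nabla\psi|^2-\ip{\xi}{\nabla\psi}^2.
\]
For a vector-valued function, $\Gamma$ is summed over the coordinates.

\begin{lemma}\label{lem:gap}
Let $W=\Pi^\perp\nabla P_rg$ for some $g:\R^n\to[0,1]$, and suppose that $W$ and $\nabla W$ are $e^{-Cm}$-spread. If $v=\vartheta\cdot P_rW$ is Lipschitz, where $\vartheta$ is a scalar function with $|\vartheta|\le e^m$, then
\[
\E[\omega\,\Gamma(v)]\ge\tfrac32\,\E[\omega|v|^2]-e^{-m}.
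\]
\end{lemma}

The form $\E[\omega\Gamma(\psi)]$ is comparable to $\E|\nabla\psi|^2$. It is therefore a Dirichlet form on $L^2(\omega\gamma_n)$, with the usual Gaussian Sobolev space as its domain. Let $S_T$ be its self-adjoint Markov semigroup. The point of the next claim is that the constant does not depend on $T$.

\begin{claim}\label{clm:compare}
There is an even integer $q=q(r,\kappa)$ such that, for every bounded Lipschitz $\Psi(x,y)\ge0$ and every $T\ge0$,
\[
\E_r\big[\omega(y)\,(S_T\Psi)(x,y)\big]\le e^{Cm}\big(\E_{r+T}\Psi^q\big)^{1/q}.
\]
Here $S_T$ acts on the variable $y$.
\end{claim}

\begin{proof}
By adding a small constant, we may assume that $\Psi$ is bounded away from $0$. Let $K_t(x,y)$ be the density of an $e^{-t}$-correlated pair with respect to $\gamma_n\otimes\gamma_n$. All spatial derivatives below are in $y$. We have
\[
\partial_tK_t=LK_t,\qquad\nabla\log K_t=\sigma Z,\qquad\text{where }\ \sigma=(e^{2t}-1)^{-1/2},\quad Z=\frac{x-e^{-t}y}{\sqrt{1-e^{-2t}}}.
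\]
Under $\E_t$, the vector $Z$ is standard Gaussian and independent of $y$.

For $r\le t\le r+T$ and an exponent $p=p(t)\ge2$ to be chosen, put
\[
F=(S_{r+T-t}\Psi)^p,\qquad N(t)=\E_t[\omega(y)F].
\]
For each fixed $x$, the function $K_t(x,\cdot)$ is bounded and Lipschitz, so we may differentiate in $t$ and integrate by parts in $y$. Differentiating the semigroup produces a term $\omega\ip{\nabla F}{\nabla K_t}$, and differentiating $K_t$ produces its negative. After integrating in $x$, what remains is
\[
N'=\E_t\,\omega\Big[\frac{p-1}{p}\,\frac{\Gamma(F)}{F}-\sigma\ip{\xi}{\nabla F}\ip{\xi}{Z}+\sigma F\ip{\nabla\Theta}{Z}+\frac{p'}{p}F\log F\Big].
\]
Since $\Gamma(F)\ge\kappa|\nabla F|^2$, the first two terms sum to at least $-\sigma^2F\ip{\xi}{Z}^2/(2\kappa)$. Also, $\sigma\le Ce^{-t}$ for $t\ge r$. So for some $C_0=C_0(r,\kappa)$,
\[
N'\ge\frac{p'}{p}\,\E_t[\omega F\log F]-C_0e^{-t}\,\E_t[\omega F(m+Q)],\qquad Q=\frac{\ip{\xi}{Z}^2+\ip{\nabla\Theta}{Z}^2/m}{8}.
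\]
The independence of $Z$ and $y$ gives $\E_te^Q\le\sqrt2$. By the variational formula for entropy, and because $\omega\le1$,
\[
\E_t[\omega FQ]\le\E_t[\omega F\log F]-N\log N+N.
\]
Choose $p(r)=2$ and $p'/p=C_0e^{-t}$, so that $p\le2e^{C_0}$ at all times. The terms containing $F\log F$ cancel, leaving $N'/N\ge C_0e^{-t}(\log N-m-1)$. Hence
\[
\Big(\frac{\log N}{p}\Big)'\ge-C_0me^{-t}.
\]
Integrating gives $N(r)^{1/2}\le e^{C_0m}N(r+T)^{1/p(r+T)}$. The claim follows by H\"older's inequality, for any even $q\ge2e^{C_0}$.
\end{proof}

\begin{claim}\label{clm:moment}
If $W=\Pi^\perp\nabla P_rg$ and $\nabla W$ are $\tau$-spread, then $\E_t\ip{W(x)}{W(y)}^q\le C(e^{-2qt}+\tau)$ for all $t\ge0$.
\end{claim}

\begin{proof}
Apply (\ref{eq:hermite}) to $W^{\otimes q}$. By Fact~\ref{fact:smooth}, $W$ and its derivatives up to order $2q$ are bounded by a constant. In particular, the terms with $j\ge2q$ contribute at most $Ce^{-2qt}$.

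For $j<2q$, expand $\nabla^j(W^{\otimes q})$ by the product rule. In each of the $q^j$ terms, some factor is differentiated at most once. Up to a permutation of indices, the term is then $U\otimes Y$, where $U\in\{W,\nabla W\}$ and $|Y|\le C$. For each coordinate $Y_i$, spreadness and Cauchy--Schwarz give $|\E[UY_i]|^2\le\tau\E Y_i^2$. Thus $|\E[U\otimes Y]|^2\le C\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Suppose that $W$ and $\nabla W$ are $\tau$-spread, and let $\Psi(x,y)=|\ip{W(x)}{P_rW(y)}|$. Since $P_rW(y)=\E_r[W(x)\mid y]$ and $S_T$ preserves positivity,
\[
\E[\omega\ip{v}{S_Tv}]=\E_r\big[\omega(y)\vartheta(y)\ip{W(x)}{S_Tv(y)}\big]\le e^{2m}\,\E_r[\omega\,S_T\Psi].
\]
By Jensen's inequality, $\E_{r+T}\Psi^q\le\E_{2r+T}\ip{W(x)}{W(y)}^q$. The two claims now give
\[
\E[\omega\ip{v}{S_Tv}]\le e^{C_1m}\big(e^{-2T}+\tau^{1/q}\big).
\]
Let $\nu$ be the spectral measure of $v$, so that the left side equals $\int e^{-\lambda T}d\nu(\lambda)$. Take $T=2(C_1+3)m$. If $\tau\le e^{-2qT}$, then
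\[
\nu([0,3/2])\le2e^{C_1m-T/2}=2e^{-3m}.
\]
The lemma follows because $\nu$ has total mass $\E[\omega|v|^2]$ and $\int\lambda\,d\nu=\E[\omega\Gamma(v)]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:avg}}

Constants may now depend on $\alpha$. Let $g$ be $\tau$-regular outside $E$. We may assume that $0<\E g<1$. Put $r=t_\alpha/2$ and $W=\Pi^\perp\nabla P_rg$.

\begin{claim}\label{clm:spread}
$W$ and $\nabla W$ are $C\tau$-spread.
\end{claim}

\begin{proof}
For $W=e^{-r}P_r\Pi^\perp\nabla g$, this holds because $P_r$ is a contraction. For $\nabla W$, it suffices to test against matrices $M$ with $\Pi M=0$ and $|M|=1$. Let $U=M^T\nabla g$. Regularity gives $\E|U|^2\le\tau$ and $\E\ip{U(x)}{x}^2\le\tau$. With $y=e^{-r}x+\sqrt{1-e^{-2r}}Z$, integration by parts gives
\[
\ip{\nabla W(x)}{M}=e^{-r}\operatorname{div}P_rU(x)=\frac{e^{-r}}{\sqrt{e^{2r}-1}}\,\E_Z\ip{U(y)}{Z}.
\]
We can write $Z=\sqrt{1-e^{-2r}}\,y+e^{-r}Z'$, where $Z'$ is standard Gaussian and independent of $y$. Hence $\E\ip{U(y)}{Z}^2\le\tau$.
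\end{proof}

Let $P_t^\perp$ be the Ornstein--Uhlenbeck semigroup in the $E^\perp$ variables alone, with generator $L^\perp$. The function $u_t=P_{t_\alpha}P_t^\perp g$ equals $P_{t_\alpha}g$ at $t=0$. As $t\to\infty$, it converges together with its gradient to $P_{t_\alpha}\A g$. So it suffices to bound the derivative of $B_\alpha(u_t)$. Suppressing $t$, put
\[
h=\Phi^{-1}(u),\quad J=\sqrt{1+\alpha|\nabla h|^2},\quad v=\Pi^\perp\nabla h,\quad\xi=\frac{\sqrt\alpha\,\nabla h}{J},\quad\omega_0=\frac{\phi(h)}{J}.
\]
By Fact~\ref{fact:smooth}, $|\nabla h|\le C$ and $|\nabla^2h|\le C(1+|h|)$, uniformly in $t$. In particular, $|\xi|^2\le1-\kappa$ for some $\kappa=\kappa(\alpha)>0$. Define $\Gamma$ using this $\xi$.

\begin{claim}\label{clm:flow}
$\frac{d}{dt}B_\alpha(u_t)=\E\big[\omega_0\big((1-\alpha)|v|^2-\alpha\Gamma(v)\big)\big]$.
\end{claim}

\begin{proof}
Let $Y=(I(u),\sqrt\alpha\nabla u)=\phi(h)(1,\sqrt\alpha\nabla h)$, so that $B_\alpha(u)=\E|Y|$ and $|Y|=\phi(h)J$. Using $II''=-1$,
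\[
(\partial_t-L^\perp)Y=\phi(h)\big(|v|^2,\,-\sqrt\alpha\,v\big).
\]
Let $i$ range over an orthonormal basis of $E^\perp$, and let $Y_i$ be the component of $\partial_iY$ orthogonal to $Y$. The chain rule gives
\[
(\partial_t-L^\perp)|Y|=\frac{\ip{Y}{(\partial_t-L^\perp)Y}-\sum_i|Y_i|^2}{|Y|}.
\]
The inner product equals $(1-\alpha)\phi(h)^2|v|^2$. The vector $Y_i$ is also the component of $\phi(h)(0,\sqrt\alpha\nabla v_i)$ orthogonal to $Y$, so $|Y_i|^2=\alpha\phi(h)^2\Gamma(v_i)$. Finally, $\E L^\perp|Y|=0$, since $|Y|$ has bounded gradient and $L^\perp|Y|$ grows at most linearly.
\end{proof}

Let $m\ge1$. Let $\chi:\R\to[0,1]$ be a $1$-Lipschitz function which equals $1$ on $[-\sqrt m,\sqrt m]$ and vanishes outside $[-\sqrt m-1,\sqrt m+1]$. Put $\tilde v=\chi(h)v$. Replacing $v$ by $\tilde v$ changes the integrand in Claim~\ref{clm:flow} only where $|h|>\sqrt m$, and there by at most $C\phi(h)(1+h^2)\le Ce^{-m/4}$.

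Choose $C_2$ so that $\omega_0\ge e^{-C_2m}$ on the support of $\chi(h)$, and set $\omega=\max(\omega_0,e^{-C_2m})$. Wherever $\omega_0>e^{-C_2m}$, we have $|h|\le C\sqrt m$. Hence $\Theta=-\log\omega$ satisfies $0\le\Theta\le Cm$ and $|\nabla\Theta|^2\le Cm$. Moreover,
\[
\tilde v=\vartheta\cdot P_rW_t,\qquad\text{where}\quad\vartheta=\frac{e^{-r}\chi(h)}{\phi(h)}\le e^{Cm},\quad W_t=\Pi^\perp\nabla P_r(P_t^\perp g)=e^{-t}P_t^\perp W.
\]
Since $\nabla W_t=e^{-t}(P_t^\perp\nabla W)(\Pi+e^{-t}\Pi^\perp)$, Claim~\ref{clm:spread} shows that $W_t$ and $\nabla W_t$ are $C\tau$-spread. If $\tau\le e^{-C_3m}$ for a large enough $C_3$, we may therefore apply Lemma~\ref{lem:gap} to $\tilde v$, with $Cm$ in place of $m$. As $1-\alpha\le\frac32\alpha$, this gives
\[
\frac{d}{dt}B_\alpha(u_t)\le Ce^{-m/4}\qquad\text{for all }t.
\]
Dropping the negative term in Claim~\ref{clm:flow} also gives $\frac{d}{dt}B_\alpha(u_t)\le C\,\E|\Pi^\perp\nabla u_t|\le Ce^{-t}$. We use the first bound for $t\le m$ and the second for $t>m$. The total increase is at most $Cme^{-m/4}$, which is below $\epsilon$ for $m=C'\log(1/\epsilon)$. \qed

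\section{Tightness of the trade-off}\label{sec:tight}

In this section, we describe the functions which arise, in the limit, as $\A f$ for a dominant subspace $E$. Call $G:\R^k\to(0,1)$ a \emph{profile} if $\Phi^{-1}\circ G$ is Lipschitz, and define its cost by
\[
\mathsf{cost}(G)=\E\sqrt{2I(G)^2+|\nabla G|^2}.
\]

\begin{theorem}\label{thm:profile}
\begin{enumerate}
\item For all $s,\epsilon>0$, there is a $\theta>0$ with the following property. If $\surf(f)\le s$ and $E$ is $\theta$-dominant for $f$, then some profile $G$ on $E$ satisfies $\E|G-\A f|\le\epsilon$ and $\mathsf{cost}(G)\le s+\epsilon$.
\item For every profile $G$ on $\R^k$, there are $f_n:\R^{k+n}\to\{0,1\}$ with $\limsup_n\surf(f_n)\le\mathsf{cost}(G)$ such that, for every fixed $\ell\ge k$ and every continuous concave $\psi:[0,1]\to\R$,
\[
\inf_{\dim E\le\ell}\E\,\psi(\A f_n)\longrightarrow\E\,\psi(G).
\]
\end{enumerate}
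\end{theorem}

\begin{proof}
For the first item, apply (\ref{eq:combined}) with an error parameter $\epsilon'$, and put $G=P_{t_\alpha}\bar g$. This is a profile by Fact~\ref{fact:smooth}. (If $\bar g$ is identically $0$ or $1$, use a nearby constant instead.) By (\ref{eq:start}) and (\ref{eq:combined}),
\[
\E|G-\A f|\le3(1+s)\epsilon'+2s\sqrt{t_\alpha},\qquad\mathsf{cost}(G)\le\frac{B_\alpha(G)}{\sqrt\alpha}\le\frac{s+3(1+s)\epsilon'}{\sqrt{2\alpha}}.
\]
Choose $\alpha$ close to $1/2$, and then choose $\epsilon'$ and $\theta$ small.

For the second item, let $h=\Phi^{-1}\circ G$, and let $f_n$ be the indicator of
\[
\big\{(x,z)\in\R^k\times\R^n:\ D(x,z)\le0\big\},\qquad D(x,z)=\sqrt2\,(|z|-\sqrt n)-h(x).
\]
Let $\rho_n$ be the density of $\sqrt2(|z|-\sqrt n)$. By Stirling's formula, the $\rho_n$ are uniformly bounded and converge pointwise to $\phi$. Approximating $f_n$ by piecewise linear functions of $D$ gives
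\[
\surf(f_n)\le\E\Big[\rho_n(h)\sqrt{2+|\nabla h|^2}\Big]\longrightarrow\mathsf{cost}(G).
\]
Any subspace of dimension at most $\ell$ lies in $\R^k\oplus E'$ for some $\ell$-dimensional $E'\subseteq\R^n$. Enlarging the subspace can only decrease $\E\psi(\A f_n)$. By rotational symmetry, we may take $E'$ to be spanned by the first $\ell$ coordinates. The conditional expectation of $f_n$ given $(x,z_1,\dots,z_\ell)$ then converges pointwise to $\Phi(h(x))=G(x)$, by the central limit theorem. This bounds the infimum from below, and the subspace $\R^k$ gives the matching upper bound.
\end{proof}

To obtain the extremal examples in the introduction, let $a^2+b^2=1$ with $b>0$, and take
\[
G(x)=\Phi\big((\Phi^{-1}(\mu)-ax)/b\big),\qquad x\in\R.
\]
A Gaussian integral gives $\E G=\mu$, $\E\,I(G)=bI(\mu)$ and $\mathsf{cost}(G)=\sqrt{1+b^2}\,I(\mu)$. The corresponding sets are round cones, or cylinders over balls when $b=1$. Taking $\psi(t)=t$ and $\psi=I$ shows that $\E f_n\to\mu$ and $R_k(f_n)\to bI(\mu)$. Their surface areas converge to $\mathsf{cost}(G)$, by the second item above and by the main inequality with $k\to\infty$.

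Taking $\psi(t)=\min(t,1-t)$ gives the answer for the usual distance. As $k\to\infty$, and up to arbitrarily small changes in $\mu$ and $s$, the largest distance from linear $k$-juntas among functions of mean $\mu$ and surface area at most $s$ is
\[
\sup\big\{\E\min(G,1-G):\ G\text{ is a profile},\ \E G=\mu,\ \mathsf{cost}(G)\le s\big\}.
\]

\begin{remark}\label{rem:ball}
The error in Theorem~\ref{thm:main} cannot be $o(\theta)$. For $z\sim\gamma_n$, Taylor expansion shows that the density of $\sqrt2(|z|-\sqrt{n-1})$ is $\phi(u)(1+u^3/(6\sqrt{2n}))$, up to $O(1/n)$ both locally uniformly and in $L^1$. Hence, for fixed $\beta>0$, the centered ball of measure $\Phi(\beta)$ has surface area
\[
\sqrt2\,\phi(\beta)\Big(1-\frac{\beta}{3\sqrt{2n}}+O(1/n)\Big).
\]
For this ball, $E=\{0\}$ is $n^{-1/2}$-dominant.
\end{remark}

\end{document}
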